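# The Precision Threshold of Natural Policy Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural policy gradient (NPG) with softmax policies solves a tabular Markov decision process in a number of iterations polynomial in the effective horizon $H$. This guarantee requires exact inversion of the Fisher matrix. Implementations instead damp the matrix or run an inner loop of gradient steps, and to our knowledge it has been open whether polynomial accuracy preserves polynomial convergence. We show that it does not, even with exact gradients and a uniform start distribution. On an MDP with at most $H$ states and three actions, damping of at least $e^{-cH}$, or an inner loop of at most $e^{cH}$ steps, forces doubly exponentially many iterations at constant step size. For damping, the bound extends to arbitrary adaptive step sizes and gives an exponential lower bound for trust-region steps. Conversely, damping of order $e^{-CH}$ restores the rate of exact NPG on all MDPs of this size, so the threshold is $e^{-\Theta(H)}$. Finally, we prove that inverse-polynomial damping suffices when Tsallis entropy replaces Shannon entropy.

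## 1 Introduction

Natural policy gradient (Kakade, 2001) is the basis of widely used policy optimization methods, including TRPO (Schulman et al., 2015) and MDPO (Tomar et al., 2022). For a policy $\pi_\theta$ with value $V^\theta$ and Fisher matrix $F(\theta)$, it takes the steps

$$\theta_{t+1}=\theta_t+\frac{\eta_t}{H}\,F(\theta_t)^{\dagger}\,\nabla V^{\theta_t}, \tag{1}$$

where $H=1/(1-\gamma)$ is the effective horizon. For tabular softmax policies, (1) runs entropic mirror descent at every state and converges at a rate polynomial in $H$ (Agarwal et al., 2021). Without the preconditioner, convergence can take time doubly exponential in $H$ (Li et al., 2023).

In practice the pseudo-inverse is approximated. One uses $(F+\lambda I)^{-1}$, or runs $m$ gradient steps on the linear system or on the mirror descent subproblem. These methods interpolate between the two results above: $m=1$ is plain policy gradient and $m=\infty$ is NPG. Existing analyses of the intermediate cases assume a well-conditioned Fisher matrix, bounded policy ratios, or added exploration over actions. They leave a basic question unanswered:

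> *Does softmax NPG converge in polynomial time when $1/\lambda$, or $m$, is a sufficiently large polynomial?*

We answer this question in the negative and determine the accuracy that is needed. Our starting point is the work of Schlisselberg, Sherman, Koren and Mansour (2025) on inexact online mirror descent. They observed that entropy can drive an optimal coordinate exponentially close to zero, where a tiny error freezes it, while steeper barriers keep it polynomially large. In their lower bounds an adversary chooses the errors. We show that standard solvers produce the same failure on a fixed MDP.

### 1.1 Summary of contributions

We describe a solver by its *resolution* $\lambda$, which is the damping parameter or, up to the inner step size, $1/m$.

- **A lower bound for softmax policies.** If $\lambda\ge e^{-cH}$, reaching constant accuracy requires step sizes that sum to $\exp(e^{cH})$ and logits that grow to $e^{cH}$ (Theorem 3). A single MDP works for every solver we consider. For solvers of the linear system, the step sizes are unrestricted.

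- **A matching threshold.** With $A$ actions, a resolution of $(eA)^{-H}$ times an inverse polynomial recovers the $O(1/T)$ rate of exact NPG (Theorem 4).

- **Robustness of Tsallis policies.** In the geometry of Tsallis entropy, an inverse-polynomial resolution gives an $O(1/T)$ rate on every MDP (Theorem 5).

| Geometry | Resolution $\lambda$ | Iterations to accuracy $1/10$ |
|---|---|---|
| Shannon (softmax) | at least $e^{-cH}$ | at least $\exp(e^{cH})$ |
| Shannon (softmax) | at most $e^{-CH}$ | $O(H)$ |
| Tsallis | at most $H^{-C}$ | $O(H)$ |

*Table 1: Worst case over MDPs with at most $H$ states and three actions, at a small constant step size.*

The lower bound has two stages. First, a chain of $\Theta(H)$ states hides the benefit of an optimal action until its probability falls below the solver's resolution. Second, the solver is slow to restore that action, and a later state turns the delay into a still smaller probability. This repeats $\Theta(H)$ times.

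### 1.2 Related work

Exact NPG and policy mirror descent were analyzed by Shani et al. (2020), Agarwal et al. (2021) and Xiao (2022). Our upper bounds adapt their telescoping argument. For inexact updates, Liu et al. (2020) assume a uniform lower bound on the Fisher spectrum, which softmax policies violate. Agarwal et al. (2021) and Yuan et al. (2023) fit the update under an exploratory distribution over state-action pairs, which changes the matrix being inverted. Xiong et al. (2024) assume bounded ratios between the optimal policy and the iterates, and Sherman et al. (2025) mix in uniform exploration.

The closest lower bound is that of Li et al. (2023). They show that plain softmax policy gradient with a small constant step size needs $S^{2^{\Omega(H)}}$ iterations on an MDP with $S$ states. The idea of chaining three-action states so that switching times grow superlinearly is theirs. We use a different chain and analysis, which allow a preconditioner of nearly exponential accuracy and arbitrary step sizes. In the special case of plain policy gradient, this removes their step-size restriction while keeping the doubly exponential dependence on $H$.

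We take three ideas from Schlisselberg et al. (2025): using $\Theta(\log(1/\lambda))$ auxiliary coordinates to push an optimal one below the error level; proving upper bounds by an induction that keeps the optimal coordinate large; and passing to Tsallis entropy for robustness. That a regret inequality bounds the probability of optimal actions from below was used for exploration by Hu et al. (2022) and Li and Lan (2023). The latter also obtain a better horizon dependence with the Tsallis divergence.

## 2 Preliminaries

We consider an MDP with $S$ states, at most $A$ actions per state, rewards in $[0,1]$ and discount $\gamma=1-1/H$. Values are multiplied by $1-\gamma$, so that $V^\pi,Q^\pi\in[0,1]$. Let $d^\pi_{s_0}$ be the normalized discounted occupancy from $s_0$. The performance difference lemma (Kakade and Langford, 2002) states that

$$V^{\pi'}(s_0)-V^{\pi}(s_0)=H\,\mathbb E_{s\sim d^{\pi'}_{s_0}}\langle \pi'(s)-\pi(s),\,Q^\pi(s)\rangle . \tag{2}$$

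The objective is $V^\pi(\mu)$, where $\mu$ is uniform over states. We write $\pi_t,V_t,Q_t$ for the policy and values at iteration $t$, and $d_t$ for the occupancy from $\mu$. Note that $d_t(s)\ge 1/(HS)$. All these quantities are available exactly, and $\theta_0=0$.

**Inexact NPG.** A softmax policy has $\pi(a\mid s)\propto e^{\theta(s,a)}$. At a given state, put $J=\operatorname{diag}(\pi)-\pi\pi^\top$. The Fisher matrix is block diagonal with blocks $dJ$, and the gradient of the objective has blocks $H\,dJQ$.

**Definition 1 (spectral solver).** A spectral solver with resolution $\lambda>0$ replaces $F^\dagger$ in (1) by $\psi(F)$. Here $\psi:[0,1]\to(0,\infty)$ is non-increasing, $x\psi(x)$ is non-decreasing, and

$$\frac1{x+\lambda}\le\psi(x)\le\frac1{\max\{x,\lambda\}}.$$

At each state the update is therefore

$$\theta_{t+1}=\theta_t+\eta_t\,\psi(dJ)\,dJ\,Q_t. \tag{3}$$

Examples are:

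- *Damping:* $\psi(x)=1/(x+\lambda)$.
- *Eigenvalue clipping:* $\psi(x)=1/\max\{x,\lambda\}$.
- *Gradient descent on the linear system,* with $m$ steps of size $\beta\le1$ from zero: $\psi(x)=\beta\sum_{i<m}(1-\beta x)^i$ and $\lambda=1/(m\beta)$. The lower bound on $\psi$ follows from $(1-\beta x)^m\le1/(1+m\beta x)$.

**Definition 2 (proximal solver).** As in MDPO, a proximal solver starts from $\theta_t$ and takes $m$ gradient ascent steps of size $\beta\le1/10$ on

$$\theta\mapsto\sum_s d_t(s)\Big[\eta_t\langle Q_t(s),\pi_\theta(s)\rangle-\mathrm{KL}\big(\pi_\theta(s)\,\|\,\pi_t(s)\big)\Big],$$

where $\eta_t\le1$. Its resolution is $\lambda=1/(m\beta)$.

**Additional notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $x\asymp y$ when $cy\le x\le Cy$.

## 3 Softmax policies

Our main result is the following lower bound.

**Theorem 3.** *There is $c>0$ such that, for every sufficiently large $H$, some MDP with at most $H$ states and at most three actions per state has the following property. Run any spectral solver with any positive step sizes, or any proximal solver, with resolution $\lambda\ge e^{-cH}$. If $V^*(\mu)-V_T(\mu)<1/10$, then*

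$$\sum_{t<T}\eta_t\ge\exp(e^{cH})\qquad\text{and}\qquad\max_{t\le T}\|\theta_t\|_\infty\ge e^{cH}.$$

The step sizes may depend on the whole trajectory, so the theorem covers the usual rules:

- A constant step size $\eta$ needs $T\ge\exp(e^{cH})/\eta$.
- Geometrically growing steps $\eta_t\le\rho^t$, with $\rho\ge2$, need $T\ge e^{cH}/\log\rho$.
- Trust-region steps with $\frac12\Delta\theta^\top(F+\lambda I)\Delta\theta\le\delta$ have length at most $\sqrt{2\delta/\lambda}$. They need $T\ge e^{cH/2}/\sqrt{2\delta}$, with or without backtracking.

To see the mechanism, ignore the state weights. A solver moves the logit of action $a$ at a rate of about $\min\{1,\pi_a/\lambda\}$. An action that looks bad for a long time $\tau$ therefore sinks to probability about $\lambda/\tau$, and needs time about $\tau$ to recover. Now suppose that, while it is nearly frozen, a competition between two other actions raises the largest logit. The frozen action then drops to probability $(\lambda/\tau)^{1+c}$, and its recovery takes much longer than its descent. The process can start once $\tau$ exceeds a multiple of $\log(1/\lambda)$, and a horizon of $H$ permits an initial delay of order $H$.

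The next theorem shows that the exponent in the threshold has the right order.

**Theorem 4.** *On any MDP, run a spectral or proximal solver with constant step size $\eta\le1/(2\sqrt A)$. If*

$$\lambda\le\frac{c\,(eA)^{-H}}{A^2H^3ST^4},$$

*then every state satisfies $V^*(s)-V_T(s)\le\frac HT\big(\frac{\log A}{\eta}+3\big)$.*

## 4 Tsallis policies

For a regularizer $R(p)=\sum_ar(p_a)$ on the simplex, let $R^*(\theta)=\max_p\{\langle\theta,p\rangle-R(p)\}$ and parameterize the policy as $\pi=\nabla R^*(\theta)$. The Jacobian of this map is

$$J=\operatorname{diag}(h)-\frac{hh^\top}{\sum_ah_a},\qquad h_a=h(\pi_a):=\frac1{r''(\pi_a)}.$$

The gradient of the objective still has blocks $H\,dJQ$, and we use update (3) with this $J$. Softmax is the case $r(p)=p\log p$, where $h(p)=p$. *Tsallis policies* are the case $r(p)=-4\sqrt p$, where $h(p)=p^{3/2}$.

**Theorem 5.** *On any MDP, run a spectral solver with Tsallis policies and constant step size $\eta\le1/(2\sqrt A)$. If*

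$$\lambda\le\frac{c}{A^{7/2}H^6ST^4},$$

*then every state satisfies $V^*(s)-V_T(s)\le\frac HT\big(\frac{4\sqrt A}{\eta}+3\big)$.*

In both geometries, the Bregman divergence from the optimal policy at a single state can grow by a factor of $O(H)$. For Shannon entropy this divergence is $\log(1/\pi(a^*))$, so $\pi(a^*)$ may become exponentially small. For Tsallis entropy it grows like $\pi(a^*)^{-1/2}$, so $\pi(a^*)$ stays polynomially large.

## 5 Analysis overview

This section derives the theorems from five lemmas, which are proved in the appendix.

### 5.1 The form of an inexact step

The lower bound uses only the following properties of the solver.

**Lemma 6.** *Consider a step of a spectral or proximal solver at a softmax state with at most three actions and occupancy $d$.*

1. *The logits sum to zero, and $\theta_{t+1}(a)-\theta_t(a)=\eta_t\sum_{b\ne a}c_{ab}(Q_a-Q_b)$ for some $c_{ab}\ge0$.*
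2. *We have $c_{ab}\le C\min\{1,d\pi_a/\lambda,d\pi_b/\lambda\}$. If $a$ or $b$ is a most likely action, then also $c_{ab}\ge c\min\{1,d\pi_a/\lambda,d\pi_b/\lambda\}$.*
3. *We have $\langle\pi_{t+1}-\pi_t,Q\rangle\ge0$.*

By (2) and part 3, the value of every state is non-decreasing in $t$.

### 5.2 The hard MDP: Proof of Theorem 3

Let $n=\lfloor H/14\rfloor$. The states are $0,1,\dots,7n$ and a sink, so $S=7n+2$. State $0$ is absorbing with reward $1$. The sink is absorbing, and all other rewards are zero. Transition probability not specified below goes to the sink.

Each state $j\ge1$ has a payoff $r(j)$ and two actions:

- $\mathsf{go}$ moves to $j-1$.
- $\mathsf{stop}$ moves to $0$ with probability $\gamma^{j-1}r(j)$.

States $1,\dots,n$ form the *lock* and have payoff $0$. The remaining states form consecutive *blocks* $k=1,\dots,2n$ of three states each. For a small absolute constant $\kappa\le1/16$, fixed in Appendix B, put

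$$g_k=\kappa2^{-k},\qquad b_1=\tfrac14,\qquad b_{k+1}=b_k+4g_k\le\tfrac12 .$$

In increasing order, the states of block $k$ are its *trigger*, *timer* and *amplifier*. Their payoffs are $b_k+g_k$, $b_k+2g_k$ and $b_k+3g_k$. The state just below the trigger is the block's *input*. The amplifier $j$ has a third action:

- $\mathsf{side}$ moves to the trigger $j-2$ with probability $\gamma g_k$, and to $0$ with probability $\gamma^{j-1}\big(r(j)-g_kr(j-2)\big)$.

Write $U_t(j)=\gamma^{-j}V_t(j)$ and $q=\gamma^{-j}Q_t(j,\cdot)$, and note that $\gamma^j\in[1/2,1]$. Then

$$q_{\mathsf{go}}=U_t(j-1),\qquad q_{\mathsf{stop}}=r(j),\qquad q_{\mathsf{side}}=r(j)+g_k\big(U_t(j-2)-r(j-2)\big). \tag{4}$$

These values lie in $[0,1]$. Playing $\mathsf{go}$ everywhere is optimal and gives $U\equiv1$.

Let $T_k$ be the first iteration at which the input of block $k$ has $U$-value above $b_k$. By (4), before $T_k$ all states of block $k$ have $U$-value at most $b_k+3g_k<b_{k+1}$. Hence $T_k\le T_{k+1}$, and before $T_k$ all states of blocks $k,k+1,\dots$ have $U$-value at most $1/2$. Define

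$$\ell=\min\{1,\lambda HS\},\qquad\tau(t)=\frac{\sum_{u<t}\eta_u}{\max\{1,\lambda HS\}},\qquad L_k=\log\frac{\tau(T_k)}{\ell}.$$

The lock provides the initial delay.

**Lemma 7.** *If $T_1<\infty$, then $\tau(T_1)\ge c_1H$ for an absolute constant $c_1>0$.*

Each block then multiplies $L_k$ by a constant.

**Lemma 8.** *The following holds for a sufficiently large absolute constant $K$. Suppose that $T_{k+1}<\infty$ and*

$$L_k\ge K,\qquad\min\{\ell e^{L_k},\,e^{L_k/10}\}\ge Kg_k^{-3}L_k. \tag{5}$$

*Then $L_{k+1}\ge1.1L_k$ and $\|\theta_{T_k}\|_\infty\ge L_k/4$.*

*Proof of Theorem 3.* Before $T_{n+1}$, each of the last $3n$ states is suboptimal by at least $1/4$. The objective is then suboptimal by at least $3n/(4S)\ge1/10$. Therefore $T\ge T_{n+1}$.

Since $e^{-cH}\le\ell\le1$, Lemma 7 gives

$$\log(c_1H)\le L_1\le\log\tau(T_1)+cH .$$

As $\ell e^{L_1}=\tau(T_1)\ge c_1H$, condition (5) holds for $k=1$ when $c\le c_1g_1^3/(2K)$ and $H$ is large.

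For $L\ge K$, the functions $\ell e^L/L$ and $e^{L/10}/L$ are increasing, and they grow at least eightfold when $L$ is multiplied by $1.1$. Since $g_{k+1}^{-3}=8g_k^{-3}$, Lemma 8 carries (5) from $k$ to $k+1$. It follows that $L_k\ge1.1^{k-1}K$ for all $k\le n+1$. Thus

$$\sum_{t<T}\eta_t\ge\ell e^{L_{n+1}}\ge\exp(1.1^n-cH),\qquad\|\theta_{T_n}\|_\infty\ge1.1^{n-1}K/4 .$$

For small enough $c$, these are the claimed bounds. ∎

### 5.3 Keeping optimal actions likely: Proofs of Theorems 4 and 5

At a given state write $\theta_{t+1}-\theta_t=\eta u$, and let $e=Q_t-u$ be the solver's error. This error is small in the local norm.

**Lemma 9.** *In the settings of Theorems 4 and 5, $e^\top Je\le C\lambda AHS$ and $\pi_{t+1}\le4\pi_t$ coordinatewise.*

The local norm controls the error on an action only while that action remains likely. Fix a deterministic optimal policy $\pi^*$, and let $D_t(s)=D_R(\pi^*(s),\pi_t(s))$ be the Bregman divergence.

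**Lemma 10.** *In the same settings, suppose that $D_0(s)\le\bar D$ for all $s$. Let $\xi\in(0,1]$ be such that $D_t(s)\le H(\bar D+1)$ implies $\pi_t(a^*\mid s)\ge\xi$, where $a^*$ is the action of $\pi^*$ at $s$. If $\lambda\le c\,h(\xi)/(A^2H^3ST^4)$, then every state satisfies*

$$V^*(s)-V_T(s)\le\frac HT\Big(\frac{\bar D}{\eta}+3\Big).$$

*Proof of Theorem 4.* Here $D_t=\log(1/\pi_t(a^*))$. Apply Lemma 10 with $\bar D=\log A$ and $\xi=(eA)^{-H}$. ∎

*Proof of Theorem 5.* Here

$$D_t=\frac2{\sqrt{\pi_t(a^*)}}+2\sum_a\sqrt{\pi_t(a)}-4\ \ge\ \frac2{\sqrt{\pi_t(a^*)}}-2 .$$

Apply Lemma 10 with $\bar D=4\sqrt A-4$ and $\xi=1/(4H^2A)$. ∎

## 6 Discussion

The worst-case advantage of softmax NPG over plain policy gradient depends on eigenvalues of the Fisher matrix that are exponentially small in the horizon. Damping and gradient-based inner loops of polynomial accuracy do not resolve these eigenvalues, and they lose the advantage. In the Tsallis geometry, polynomial accuracy is enough.

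Our lower bound concerns exact gradients and the unregularized objective. It does not cover truncated conjugate gradients, whose spectral filter depends on the data, or inner optimizers with coordinatewise step sizes such as Adam. It would be interesting to know whether these have a similar threshold.

## Appendix structure

Appendix A proves the properties of the solvers (Lemmas 6 and 9). Appendix B analyzes the hard MDP (Lemmas 7 and 8). Appendix C proves Lemma 10.

## A General lemmas on solvers

Throughout this appendix we fix a state and an iteration, and write $\theta_{t+1}-\theta_t=\eta u$.

### A.1 Proof of Lemma 6 for spectral solvers

On $\mathbf 1^\perp$, the matrix $dJ$ has at most two eigenvalues, $x_1\ge x_2>0$. The function $1/\psi(x)$ is non-decreasing and $1/(x\psi(x))$ is non-increasing. Hence there are $\alpha_0,\alpha_1\ge0$ with $1/\psi(x)=\alpha_0+\alpha_1x$ at these eigenvalues. (If there is only one distinct eigenvalue, take $\alpha_1=0$.) Consequently $\sum_au_a=0$ and $(\alpha_0I+\alpha_1dJ)u=dJQ$. With $\bar u=\langle\pi,u\rangle$ and $V=\langle\pi,Q\rangle$, this reads

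$$\alpha_0u_a+\alpha_1d\pi_a(u_a-\bar u)=d\pi_a(Q_a-V). \tag{6}$$

*Part 1.* By (6), $u_a=w_a(Q_a-\nu)$, where $w_a=d\pi_a/(\alpha_0+\alpha_1d\pi_a)$ and $\nu=V-\alpha_1\bar u$. Since $\sum_au_a=0$, the number $\nu$ is the $w$-weighted mean of $Q$. This gives part 1 with $c_{ab}=w_aw_b/\sum_iw_i$.

*Part 2.* Order the actions so that $\pi_1\ge\pi_2\ge\pi_3$, and hence $w_1\ge w_2\ge w_3$. The trace of $J$ is $2\sum_{a<b}\pi_a\pi_b\asymp\pi_2$. With three actions, the product of its nonzero eigenvalues is $3\pi_1\pi_2\pi_3$. Therefore $x_1\asymp d\pi_2$ and $x_2\asymp d\pi_3$. For $b\ge2$ we obtain

$$w_b\asymp\frac{x_{b-1}}{\alpha_0+\alpha_1x_{b-1}}=x_{b-1}\psi(x_{b-1})\asymp\min\{1,d\pi_b/\lambda\}.$$

Part 2 follows from $w_b/3\le c_{1b}\le w_b$ and $c_{23}\le w_3$.

*Part 3.* Multiplying (6) by $e^{\eta u_a}$ and summing gives

$$d\sum_a\pi_ae^{\eta u_a}(Q_a-V)=\alpha_0\sum_au_a(e^{\eta u_a}-1)+\alpha_1d\operatorname{Cov}_\pi(u,e^{\eta u})\ge0 .$$

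The left side is a positive multiple of $\langle\pi_{t+1}-\pi_t,Q\rangle$. ∎

### A.2 Proof of Lemma 6 for proximal solvers

Let $\theta^0=\theta_t,\dots,\theta^m=\theta_{t+1}$ be the inner iterates, with policies $\pi^i$ and Jacobians $J_i$. The function

$$f(\theta)=\eta\langle Q,\pi_\theta\rangle-\mathrm{KL}(\pi_\theta\,\|\,\pi_t)$$

has gradient $J(\theta)z$, where $z=\eta Q-(\theta-\theta_t)$. Hence

$$z_0=\eta Q,\qquad z_{i+1}=P_iz_i,\qquad P_i=I-\beta dJ_i. \tag{7}$$

Each $P_i$ is symmetric and stochastic, so the entries of $z_i$ stay in $[0,1]$. It follows that $\|\theta^i-\theta_t\|_\infty\le1$ and $e^{-2}\pi\le\pi^i\le e^2\pi$.

*Part 1.* Let $P=P_{m-1}\cdots P_0$, which is doubly stochastic. Then $u=(I-P)Q$, so we may take $c_{ab}=P_{ab}$.

*Part 2.* For the upper bound, $P_{ab}\le\min\{1-P_{aa},1-P_{bb}\}$ and

$$1-P_{aa}\le\sum_i\big(1-(P_i)_{aa}\big)\le e^2m\beta d\pi_a .$$

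For the lower bound, let $a$ be a most likely action. Start from the point mass $p$ at $a$ and apply the matrices $P_i$ in either forward or reverse order. Each application is

$$p_j\leftarrow p_j+\beta d\pi^i_j\big(\langle\pi^i,p\rangle-p_j\big),$$

and changes each coordinate by at most $0.1$.

A coordinate increases only when another is larger, and thus only when it is below $1/2$. So $p_j\le0.6$ throughout for $j\ne a$. The coordinate $p_a$ decreases only when another is smaller, and then $p_a\ge(1-0.6)/2$. So $p_a\ge0.1$ throughout, and $\langle\pi^i,p\rangle\ge c_0:=e^{-2}/30$. At the end, every $b\ne a$ has

$$p_b\ge c_0\Big(1-\prod_i(1-\beta d\pi_b^i)\Big)\ge c\min\{1,d\pi_b/\lambda\}.$$

The two orders give this bound for $P_{ba}$ and $P_{ab}$.

*Part 3.* For a direction $v$, with bars denoting means under $\pi_\theta$,

$$v^\top\nabla^2f(\theta)\,v=\mathbb E_{\pi_\theta}\big[(v-\bar v)^2(z-\bar z-1)\big].$$

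Between consecutive inner iterates, $z$ has entries in $[0,1]$, so this is at least $-2\|v\|_2^2$. A gradient step of size $\beta d\le1/10$ therefore does not decrease $f$. Thus $\eta\langle Q,\pi_{t+1}-\pi_t\rangle\ge\mathrm{KL}(\pi_{t+1}\|\pi_t)\ge0$. ∎

Only the lower bound in part 2 used the restriction to three actions.

### A.3 Proof of Lemma 9

For a spectral solver, $x(1-x\psi(x))^2\le x\lambda^2/(x+\lambda)^2\le\lambda$. Hence $d\,e^\top Je\le\lambda\|Q\|_2^2\le\lambda A$.

For a proximal solver, (7) gives $\|z_{i+1}\|_2^2\le\|z_i\|_2^2-\beta d\,z_i^\top J_iz_i$. So some $i<m$ has $d\,z_i^\top J_iz_i\le\eta^2\lambda A$. Since $z_i$ has entries in $[0,1]$,

$$\max f-f(\theta^i)=\log\mathbb E_{\pi^i}e^{z_i-\bar z_i}\asymp z_i^\top J_iz_i\asymp z_i^\top Jz_i .$$

The left side is non-increasing in $i$, and $z_m=\eta e$. Hence $d\,e^\top Je\le C\lambda A$. In both cases the first claim follows from $d\ge1/(HS)$.

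In both cases we also have $\|u\|_\infty\le\sqrt A$, so each logit moves by at most $1/2$. The policy satisfies $r'(\pi_a)=\theta_a-\nu$ for a normalizing constant $\nu$. The change in $\nu$ lies between the smallest and largest logit changes, so $r'(\pi_a)$ increases by at most $1$. For softmax, $\pi_a$ then grows by a factor of at most $\exp(1)<4$. For Tsallis policies, the quantity $2/\sqrt{\pi_a}\ge2$ keeps at least half its value, so $\pi_a$ grows by a factor of at most $4$. ∎

## B Lower bound for softmax policies

### B.1 Normalized dynamics

Each state $j\ge1$ is visited at most once. So $HS\,d_t(j)$ is at least $1$, and at most the sum, over starting states, of the probability of reaching $j$.

Let $k\ge0$ and $t<T_{k+1}$. At the trigger of every block above $k$, the action $\mathsf{stop}$ has been better than $\mathsf{go}$ at all times so far. Thus $\pi_t(\mathsf{go})\le1/2$ there. Moving from a block to its input requires $\mathsf{go}$ at its trigger. Starting states in blocks above $k$ therefore contribute at most $3\sum_{i\ge1}2^{-i}=3$ to the sum for any lower state $j$. It follows that $HS\,d_t(j)\le7$ in two situations:

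- **(a)** $j$ is in block $k$ and $t<T_{k+1}$.
- **(b)** $j$ is in the lock, $t<T_1$, and $\pi_t(\mathsf{go}\mid i)\le3/4$ for all $j<i\le n$.

Put $\Delta\tau=\tau(t+1)-\tau(t)$. In both situations, Lemma 6 gives

$$\theta_{t+1}(a)-\theta_t(a)=\Delta\tau\sum_{b\ne a}\hat c_{ab}(q_a-q_b),\qquad0\le\hat c_{ab}\le C_0\min\Big\{1,\frac{\pi_a}\ell,\frac{\pi_b}\ell\Big\}. \tag{8}$$

Moreover, $\hat c_{ab}\ge C_0^{-1}\min\{1,\pi_a/\ell,\pi_b/\ell\}$ when $a$ or $b$ is most likely. The absolute constant $C_0\ge1$ does not depend on $\kappa$. We fix $\kappa=1/(100C_0^2)$.

### B.2 Proof of Lemma 7

Let $\sigma_j$ be the first iteration at which some lock state $i\ge j$ has $\theta(i,\mathsf{go})-\theta(i,\mathsf{stop})>1$, and let $\sigma_0=0$. These times are non-decreasing in $j$. Before $\sigma_j$, every lock state $i\ge j$ has $\pi(\mathsf{go}\mid i)\le3/4$.

In the lock, $U_t(i)=\prod_{l\le i}\pi_t(\mathsf{go}\mid l)$. Since $(3/4)^5<1/4$, we have $T_1\ge\sigma_{n-4}$.

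Fix $1\le j\le n-4$, and let $i\ge j$ be a state whose logit difference exceeds $1$ at time $\sigma_j$. Situation (b) applies to $i$ before $\sigma_j$. For $l\le j$ and $t\in[\sigma_{l-1},\sigma_l)$, we have $U_t(i-1)\le(3/4)^{j-l}$. Summing (8) at state $i$ gives

$$1\le2C_0\sum_{l=1}^j\big(\tau(\sigma_l)-\tau(\sigma_{l-1})\big)(3/4)^{j-l}.$$

Summing over $j\le n-4$ yields $n-4\le8C_0\tau(\sigma_{n-4})\le8C_0\tau(T_1)$. ∎

### B.3 Recovery is slow

**Lemma 11.** *Fix a state and iterations $t\le t'$. Suppose a sequence $z_u$ satisfies $\pi_u(\mathsf{go})\le e^{-z_u}$ for $t\le u\le t'$, and*

$$z_{u+1}\ge z_u-3C_0\big(\tau(u+1)-\tau(u)\big)\,\pi_u(\mathsf{go})/\ell\qquad\text{for }t\le u<t'.$$

*If $z_t\ge X$ and $\pi_{t'}(\mathsf{go})>e^{1-X}$, then $\tau(t')-\tau(t)\ge c\,\ell e^X$.*

*Proof.* We have $z_{t'}<X-1$. Until $z$ first drops below $X-1$, we have $\pi_u(\mathsf{go})\le e^{1-X}$. Summing up to that time gives $1\le3C_0(\tau(t')-\tau(t))e^{1-X}/\ell$. ∎

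By (8), the following sequences satisfy the hypotheses on $z$ in block $k$, up to time $T_{k+1}$:

- **(i)** $z=\theta_{\mathsf{stop}}-\theta_{\mathsf{go}}$ at the trigger or the timer.
- **(ii)** $z=-\frac32\theta_{\mathsf{go}}$ at the amplifier. Here $\pi(\mathsf{go})\le e^{-z}$ because one of the other two logits is at least $-\theta_{\mathsf{go}}/2$.
- **(iii)** $z=\theta_{\mathsf{side}}-\theta_{\mathsf{go}}$ at the amplifier, on any interval where $q_{\mathsf{side}}\ge q_{\mathsf{stop}}$.

### B.4 Proof of Lemma 8

Write $g=g_k$, $L=L_k$ and $\bar\tau=\tau(T_k)=\ell e^L$. Let $U^0,U^1,U^2$ be the $U$-values of the input, trigger and timer, and let $r_i=b_k+ig$. The constants $c$ below do not depend on $K$. Condition (5) gives

$$g\ge e^{-L/30},\qquad g^3\,\bar\tau\min\{1,e^{-0.9L}/\ell\}\ge KL. \tag{9}$$

Set $t_0=T_k$ and $t_3=T_{k+1}$. Let $t_1$ be the first time at which $U^1>r_2$, and $t_2$ the first time at which $U^2>r_2+g/2$.

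Since $r_1\in[1/4,1/2]$, the amplifier always has $q_{\mathsf{side}}\in[r_3-g/2,\,r_3+3g/4]$. Before $t_2$, therefore, $\mathsf{go}$ is a worst action at the amplifier, and the amplifier's value is below $b_{k+1}=r_3+g$. Together with (4), this shows that $t_0\le t_1\le t_2\le t_3<\infty$. The definitions of these times also give

$$\pi_{t_1}(\mathsf{go}\mid\text{trigger})\ge g,\qquad\pi_{t_2}(\mathsf{go}\mid\text{timer})\ge g/2,\qquad\pi_{t_3}(\mathsf{go}\mid\text{amplifier})\ge g/4. \tag{10}$$

By (9), all three probabilities exceed $e^{1-L/2}$. So Lemma 11 may be applied at these end times with any $X\ge L/2$.

To prove $L_{k+1}\ge1.1L$ for large $K$, it is enough to show that

$$\tau(t_3)\ge c\,\ell e^{1.11L}. \tag{11}$$

**Step 1: the timer leaves a long interval between $t_1$ and $t_2$.** Let $z=\theta_{\mathsf{stop}}-\theta_{\mathsf{go}}$ at the timer. It starts at zero and is non-decreasing up to $t_1$. Before $t_0$ we have $q_{\mathsf{stop}}-q_{\mathsf{go}}\ge g$, so

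$$z_{t+1}-z_t\ge cg\,\Delta\tau\min\{1,e^{-z_t}/\ell\}.$$

The function $z+\ell e^z$ is convex, so it increases by at least $(1+\ell e^{z_t})(z_{t+1}-z_t)\ge cg\,\Delta\tau$ in each such step. Thus $X=z_{t_0}$ satisfies $X+\ell e^X\ge cg\bar\tau$.

If $X\ge L$, then $\ell e^X\ge\bar\tau$. Otherwise $X\le g\bar\tau/K$ by (9). In either case $\ell e^X\ge cg\bar\tau$. In particular $X\ge L/2$, which proves $\|\theta_{t_0}\|_\infty\ge L/4$. Applying Lemma 11 to sequence (i) on $[t_1,t_2]$ gives

$$\tau(t_2)-\tau(t_1)\ge cg\bar\tau. \tag{12}$$

**Step 2: the logit of $\mathsf{side}$ does not fall far.** Let $t'\le t_1$ be the first time at which $U^0\ge r_1$, and now let $z=\theta_{\mathsf{stop}}-\theta_{\mathsf{go}}$ at the trigger. If $z_{t'}\ge2L$, Lemma 11 on $[t',t_1]$ gives (11). Assume then that $z_{t'}<2L$.

For $t<t'$, the trigger plays $\mathsf{go}$ with some probability $p\le1/2$, and $r_1-U^1=p(r_1-U^0)$. Since $\ell\le1$, (8) gives

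$$z_{t+1}-z_t\ge2C_0^{-1}\Delta\tau\,(r_1-U^1).$$

From here on, all logits refer to the amplifier. There $q_{\mathsf{stop}}-q_{\mathsf{side}}=g(r_1-U^1)$ and $q_{\mathsf{side}}\ge q_{\mathsf{go}}$. So in the same step, $\theta_{\mathsf{side}}$ decreases by at most

$$C_0\Delta\tau\,g(r_1-U^1)\le\tfrac12C_0^2g\,(z_{t+1}-z_t).$$

Its total decrease before $t'$ is at most $C_0^2gL\le0.01L$. For $t'\le t<t_2$, the action $\mathsf{side}$ is a best action, because values are non-decreasing in time. Hence

$$\theta_{\mathsf{side}}\ge-0.01L\ \text{ on }[0,t_2],\qquad\theta_{\mathsf{side}}\text{ is non-decreasing on }[t_1,t_2]. \tag{13}$$

**Step 3: the logit of $\mathsf{go}$ falls.** The logit $\theta_{\mathsf{go}}$ is non-increasing up to $t_2$. We claim that $\theta_{\mathsf{go}}\le-0.44L$ at time $t_0$.

Suppose not. Before $t_0$, the action $\mathsf{stop}$ is best, so $\theta_{\mathsf{stop}}\ge0$. The logits sum to zero, so by (13) they are all at most $0.45L$. Thus $\pi(\mathsf{go})\ge e^{-0.9L}/3$ throughout this period. Some most likely action differs from $\mathsf{go}$, and its $q$-value exceeds that of $\mathsf{go}$ by at least $g/2$. By (8) and (9), $\theta_{\mathsf{go}}$ decreases in total by at least

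$$cg\bar\tau\min\{1,e^{-0.9L}/\ell\}\ge L,$$

a contradiction.

If $\theta_{\mathsf{go}}\le-0.8L$ at time $t_2$, then Lemma 11 applied to sequence (ii) on $[t_2,t_3]$, with $X=1.2L$, gives (11). We may therefore assume that

$$-0.8L\le\theta_{\mathsf{go}}\le-0.44L\quad\text{on }[t_0,t_2]. \tag{14}$$

**Step 4: the logit of $\mathsf{side}$ rises.** We claim that $\theta_{\mathsf{side}}\ge0.67L$ at time $t_2$. Let

$$y=\theta_{\mathsf{side}}-\theta_{\mathsf{stop}}=2\theta_{\mathsf{side}}+\theta_{\mathsf{go}} .$$

By (13) and (14), $y\ge-0.82L$ on $[t_1,t_2]$. If $y\ge0.9L$ at some time in this interval, then $\theta_{\mathsf{side}}\ge(0.9+0.44)L/2=0.67L$ at that time, and (13) proves the claim.

Otherwise $|y|\le0.9L$ throughout the interval. One of $\mathsf{side}$ and $\mathsf{stop}$ is then most likely, and both have probability at least $e^{-0.9L}/3$. From $t_1$ onward, $q_{\mathsf{side}}-q_{\mathsf{stop}}\ge g^2$. By (8), (12) and (9), $\theta_{\mathsf{side}}$ increases over $[t_1,t_2]$ by at least

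$$cg^3\bar\tau\min\{1,e^{-0.9L}/\ell\}\ge L .$$

With (13), this again proves the claim.

We conclude that $\theta_{\mathsf{side}}-\theta_{\mathsf{go}}\ge1.11L$ at time $t_2$. Lemma 11, applied to sequence (iii) on $[t_2,t_3]$, gives (11). ∎

## C Proof of Lemma 10

We show by induction that $D_t(s)\le H(\bar D+1)$ for all $s$ and all $t\le T$. This holds at $t=0$. Suppose it holds for all $t<T'$, where $T'\le T$, so that $\pi_t(a^*\mid s)\ge\xi$ at those times.

**The error is small on the relevant actions.** Fix $s$ and $t<T'$, and let $\bar e$ be the $h$-weighted mean of $e$. By Lemma 9,

$$E^2:=\sum_ah_a(e_a-\bar e)^2=e^\top Je\le C\lambda AHS .$$

Since $h_a\ge\pi_a^2$, the Cauchy–Schwarz inequality gives $\sum_a\pi_t(a)|e_a-\bar e|\le\sqrt A\,E$. The same sum under $\pi_{t+1}$ is at most $4\sqrt A\,E$. Also $|e_{a^*}-\bar e|\le E/\sqrt{h(\xi)}$. The assumption on $\lambda$ therefore implies

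$$|\langle\pi_{t+1}-\pi_t,e\rangle|\le\delta,\qquad|\langle\pi^*-\pi_{t+1},e\rangle|\le\delta,\qquad\text{where }\delta:=\frac1{HT^2}. \tag{15}$$

**One step.** Let $G_t(s)=\langle\pi_{t+1}-\pi_t,Q_t\rangle$. Monotonicity of $\nabla R^*$ gives $\langle\pi_{t+1}-\pi_t,u\rangle\ge0$, so $G_t+\delta\ge0$ at every state. By (2) and $H\,d^\pi_s(s)\ge1$,

$$V_{t+1}(s)-V_t(s)+H\delta\ge G_t(s)+\delta\ge0. \tag{16}$$

We have $D_t=R(\pi^*)+R^*(\theta_t)-\langle\pi^*,\theta_t\rangle$. Convexity of $R^*$ thus gives $\eta\langle\pi^*-\pi_{t+1},u\rangle\le D_t-D_{t+1}$. Combining this with (15) and (16),

$$\langle\pi^*-\pi_t,Q_t\rangle\le\frac{D_t(s)-D_{t+1}(s)}\eta+V_{t+1}(s)-V_t(s)+H\delta .$$

**Summation.** Sum over $t<T'$ and average over $s\sim d^{\pi^*}_{s_0}$. By (2),

$$\sum_{t<T'}\big(V^*(s_0)-V_t(s_0)\big)+\frac H\eta\,\mathbb E_s\,D_{T'}(s)\le H\Big(\frac{\bar D}\eta+2\Big). \tag{17}$$

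The sum on the left is nonnegative, and $H\,\mathbb E_sD_{T'}(s)\ge D_{T'}(s_0)$. Hence $D_{T'}(s_0)\le H(\bar D+2\eta)\le H(\bar D+1)$, which completes the induction.

Finally, (16) gives $V_T(s_0)\ge V_t(s_0)-1/T$ for every $t<T$. Substituting this into (17) with $T'=T$ yields

$$V^*(s_0)-V_T(s_0)\le\frac HT\Big(\frac{\bar D}\eta+2\Big)+\frac1T\le\frac HT\Big(\frac{\bar D}\eta+3\Big).\qquad∎$$
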